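\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\wdf}{\textsc{Woodelf}}

\title{From Cubes to Truth Tables:\\ A Short and Unified Proof for \wdf}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SHAP explains a prediction by dividing it among the model's features. The \wdf{} algorithm of Nadel and Wettenstein computes SHAP for decision tree ensembles in time linear in the number of explained and background rows. It rests on a theorem giving the Shapley values, Banzhaf values, and interaction values of weighted DNF and CNF formulas in closed form.

We prove all cases of this theorem with one observation. Splitting a cube on a variable does not change the claimed answer, and when no split remains, the claimed answer is the definition. The proof uses no random orders, integrals, counting, or game-theoretic axioms.

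Writing each leaf as a truth table then gives the running times of \wdf{} from two subset sums. It also yields a stronger bound: for trees of depth $D$, preprocessing takes $O(2^DD)$ time per leaf for both values and pairwise interactions, compared with $O(2^DD^2)$ and $O(2^DD^3)$ for the recent \wdf-HD.
\end{abstract}

\section{Introduction}

Ensembles of decision trees are a standard choice for tabular data, but their predictions are hard to inspect. SHAP \citep{lundberg} explains a prediction by treating the features as players in a cooperative game and reporting each player's share of the outcome.

\subsection{Shapley and Banzhaf Values}

A \emph{game} on $N=\{1,\dots,h\}$ is a function $F:2^N\to\mathbb R$. We also view it as a function of Boolean variables, with $x_i=1$ exactly when $i$ is in the coalition. The values of \citet{shapley} and \citet{banzhaf} are both defined by
\begin{equation}\label{eq:value}
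\psi_i(F)=\sum_{S\subseteq N\setminus\{i\}}\omega(|S|,\,h-1-|S|)\,\bigl(F(S\cup\{i\})-F(S)\bigr),
\end{equation}
where
\[
\omega(p,q)=\frac{p!\,q!}{(p+q+1)!}\quad\text{(Shapley)},\qquad
\omega(p,q)=\frac1{2^{p+q}}\quad\text{(Banzhaf)}.
\]
The \emph{interaction value} of $i\ne j$ compares two games on $N\setminus\{i\}$:
\begin{equation}\label{eq:pair}
\psi_{i,j}(F)=\psi_j(F|_{x_i=1})-\psi_j(F|_{x_i=0}).
\end{equation}

\subsection{Computing the Values on Formulas and Trees}

\citet{woodelf} give closed forms for these four quantities on weighted sums of conjunctions or disjunctions of literals. Such formulas have a longer history. \citet{mcnets} obtained the Shapley formula for conjunctions, under the name \emph{marginal contribution nets}, by ordering the players at random. \citet{laberge} derived it by deleting null players. \citet{zern} treated Shapley interactions, and \citet{thies} treated general interaction indices through the M\"obius transform. The formulas also follow from the multilinear extension of \citet{owen}; see \citet{gmr} for interactions.

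On trees, the task is to explain $n$ rows, called \emph{consumers}. Two treatments of missing features are in common use:
\begin{itemize}
\item \emph{Background SHAP} fills them in from each of $m$ background rows and averages. The case $m=1$ is \emph{Baseline SHAP}.
\item \emph{Path-Dependent SHAP} takes both branches of a test on a missing feature, in the proportions seen during training.
\end{itemize}
\citet{lundberg} gave polynomial-time algorithms for both. \citet{yang} accelerated the Path-Dependent algorithm with per-leaf tables, and \citet{zern} reduced the dependence of Background SHAP on the data from $mn$ to $m+n$. \wdf{} \citep{woodelf} handles both variants using matrices with up to $3^D$ non-zero entries, where $D$ is the depth. \wdf-HD \citep{hd} multiplies by each of these matrices in $O(2^DD)$ time.

\subsection{Paper Outline and Our Contribution}

Sect.~\ref{sec:formulas} states the main theorem, and Appendix~\ref{app:proof} proves it and compares the proof with earlier ones. Sects.~\ref{sec:patterns}--\ref{sec:algorithm} derive the tree algorithm, whose cost is analyzed in Appendix~\ref{app:complexity}. Our treatment is:
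\begin{itemize}
\item \textbf{Elementary}: it starts from Formulas~\ref{eq:value} and~\ref{eq:pair} and invokes no outside result. The only computations in the main proof are $(p+1)+(q+1)=p+q+2$ and $\frac12+\frac12=1$.
\item \textbf{Unified}: one argument covers Shapley and Banzhaf, positive and negated literals, and interactions of every order.
\item \textbf{Efficient}: it recovers the complexity bounds of \wdf{}, and one further step improves on those of \wdf-HD (Sect.~\ref{sec:faster}).
\end{itemize}
The closed forms are known, and so are the two ingredients of our proof. The weight identity (Formula~\ref{eq:pascal}) is classical for semivalues \citep{dnw}, and \citet{laberge} use it to delete null players. Cube splitting is Boole's expansion, which \citet{hd} use to speed up matrix multiplication. Our contribution is to apply the split to the closed form itself, which leaves no value to be calculated.

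\section{Linear-Time Formulas for WDNF and WCNF}\label{sec:formulas}

For disjoint $U,V\subseteq N$, the \emph{cube} $[U,V]$ is the conjunction of the literals $x_i$ for $i\in U$ and $\neg x_i$ for $i\in V$. The corresponding \emph{clause} is their disjunction. A cube or clause containing a variable and its negation is a constant. It affects no value and is discarded.

\begin{definition}[WDNF and WCNF]
A formula in \emph{Weighted Disjunctive Normal Form} is a sum $\sum_r w_r[U_r,V_r]$ with real weights $w_r$. Replacing each cube by its clause gives a formula in \emph{Weighted Conjunctive Normal Form}.
\end{definition}

\begin{definition}[Score]
For a nonempty $I\subseteq N$, the \emph{score} of the cube $[U,V]$ is
\[
\sigma_I(U,V)=\begin{cases}
(-1)^{|I\cap V|}\,\omega(|U\setminus I|,\,|V\setminus I|)&\text{if } I\subseteq U\cup V,\\
0&\text{otherwise.}
\end{cases}
\]
The score of a WDNF formula is $\sum_r w_r\,\sigma_I(U_r,V_r)$.
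\end{definition}

Table~\ref{tab:scores} writes out the non-zero scores for $|I|\le2$. Its last two columns are the formulas of Nadel and Wettenstein.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c|c}
Case & $\sigma_I(U,V)$ & Shapley & Banzhaf\\\hline
$I=\{i\}\subseteq U$ & $\omega(p-1,q)$ & $1\big/\bigl(p\binom sp\bigr)$ & $2^{1-s}$\\
$I=\{i\}\subseteq V$ & $-\omega(p,q-1)$ & $-1\big/\bigl(q\binom sq\bigr)$ & $-2^{1-s}$\\
$I=\{i,j\}\subseteq U$ & $\omega(p-2,q)$ & $1\big/\bigl((p-1)\binom{s-1}{p-1}\bigr)$ & $2^{2-s}$\\
$I=\{i,j\}\subseteq V$ & $\omega(p,q-2)$ & $1\big/\bigl((q-1)\binom{s-1}{q-1}\bigr)$ & $2^{2-s}$\\
$I=\{i,j\}$, one in each & $-\omega(p-1,q-1)$ & $-1\big/\bigl(p\binom{s-1}{p}\bigr)=-1\big/\bigl(q\binom{s-1}{q}\bigr)$ & $-2^{2-s}$
\end{tabular}
\caption{Scores of a cube with $p=|U|$, $q=|V|$, and $s=p+q$.}\label{tab:scores}
\end{table}

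The definitions fit the same notation. In Formulas~\ref{eq:value} and~\ref{eq:pair}, with $I=\{i\}$ or $I=\{i,j\}$, each $F(S)$ appears once. It has one minus sign for each member of $I$ missing from $S$, and the arguments of its weight count the other players inside and outside $S$. Thus both formulas read
\begin{equation}\label{eq:definition}
\psi_I(F)=\sum_{S\subseteq N}F(S)\,\sigma_I(S,N\setminus S).
\end{equation}
For larger $I$, this is the usual definition of the Shapley and Banzhaf interaction indices.

\begin{theorem}[Main Theorem]\label{thm:main}
For either choice of $\omega$, every nonempty $I\subseteq N$, and every WDNF formula $F=\sum_r w_r[U_r,V_r]$,
\[
\psi_I(F)=\sum_r w_r\,\sigma_I(U_r,V_r).
\]
For the corresponding WCNF formula, the right side is multiplied by $(-1)^{|I|+1}$. In particular, the result depends only on the function represented. All values $\psi_i$ can be computed in time linear in the formula's length, and all values $\psi_{i,j}$ in time $O(s^2)$ per cube or clause of $s$ literals.
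\end{theorem}

This contains Theorem~6 of \citet{woodelf}, together with their Proposition~7 on running time and their Theorems~10 and~12 on interactions. The proof in Appendix~\ref{app:proof} splits cubes until the formula is a truth table, whose score is Formula~\ref{eq:definition}.

\section{Decision Patterns}\label{sec:patterns}

The model is a sum of $T$ binary decision trees, each with at most $L$ leaves and depth at most $D$. An inner node tests one feature, and a leaf $l$ outputs $w_l$. We write $C$ for the $n$ consumers and $B$ for the $m$ background rows. As in \citet{hd}, we group tests on the same feature.

\begin{definition}[Decision Pattern]
Let $P_l$ be the set of features tested on the path to $l$. A row $x$ \emph{passes} $i\in P_l$ if every test of $i$ on this path sends $x$ toward $l$, and \emph{fails} $i$ otherwise. The \emph{decision pattern} $A_l(x)\subseteq P_l$ is the set of features that $x$ passes.
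\end{definition}

\begin{definition}[Game of a Consumer]
In Background SHAP, $G_c(R)$ is the average over $b\in B$ of the prediction on the row that agrees with $c$ on $R$ and with $b$ elsewhere.

In Path-Dependent SHAP, $G_c(R)$ is the sum over leaves of $w_l$ times a product over the edges $e$ on the path to $l$. If the feature of $e$ is in $R$, the factor is $1$ when $c$ follows $e$ and $0$ otherwise. If not, the factor is the \emph{cover ratio} $\rho_e$, the fraction of the training rows at the parent node that follow $e$.
\end{definition}

\section{One WDNF for Background and Path-Dependent SHAP}\label{sec:wdnf}

For $S\subseteq P_l$, define
\begin{equation}\label{eq:u}
u_l(S)=\begin{cases}
\text{the fraction of rows $b\in B$ with } P_l\setminus A_l(b)\subseteq S&\text{(Background)},\\
\text{the product of $\rho_e$ over path edges with feature outside $S$}&\text{(Path-Dependent)}.
\end{cases}
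\end{equation}
Similar per-leaf background statistics are used by \citet{liu}. In both variants,
\begin{align}
G_c&\stackrel{(a)}=\sum_l w_l\sum_{S\subseteq A_l(c)}u_l(S)\,[S,P_l\setminus S],\label{eq:game}\\
\psi_I(G_c)&\stackrel{(b)}=\sum_{l:\,I\subseteq P_l}w_l\,s_{l,I}(A_l(c)),
\qquad\text{where } s_{l,I}(A)=\sum_{S\subseteq A}u_l(S)\,\sigma_I(S,P_l\setminus S).\label{eq:table}
\end{align}
The two steps are justified as follows:
\begin{enumerate}
\item[a)] Fix a coalition $R$ and a leaf $l$. The cube $[S,P_l\setminus S]$ is true at $R$ exactly when $S=R\cap P_l$. The tests on this $S$ use the consumer's values, so the leaf contributes $0$ unless $S\subseteq A_l(c)$. In that case the remaining tests multiply $w_l$ by $u_l(S)$.
\item[b)] This is Theorem~\ref{thm:main} applied to Formula~\ref{eq:game}.
\end{enumerate}
The table $s_{l,I}$ does not involve $c$, so one table serves all consumers.

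\section{The Algorithm}\label{sec:algorithm}

For a function $g$ on the subsets of $P_l$, write $(\zeta g)(A)=\sum_{S\subseteq A}g(S)$ for its \emph{subset sums}. Let $f_l(U)$ be the fraction of background rows whose set of failed features is exactly $U$. Then $u_l=\zeta f_l$ in Background SHAP, and $s_{l,I}$ is a second application of $\zeta$. Alg.~\ref{alg:main} evaluates Formula~\ref{eq:table} in this way for all $I$ of size $k$.

\begin{algorithm}[ht]
\caption{Values ($k=1$) and Interaction Values ($k=2$) by Subset Sums}\label{alg:main}
\begin{algorithmic}[1]
\For{each leaf $l$ of each tree}
  \State compute $u_l$ by Formula~\ref{eq:u}
  \For{$I\subseteq P_l$ with $|I|=k$}
    \State $s_{l,I}\gets\zeta\bigl(S\mapsto u_l(S)\,\sigma_I(S,P_l\setminus S)\bigr)$
    \For{$c\in C$}
      \State $\mathit{values}[I][c]\mathrel{+}=w_l\,s_{l,I}(A_l(c))$
    \EndFor
  \EndFor
\EndFor
\end{algorithmic}
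\end{algorithm}

\begin{theorem}[The \wdf{} Bounds]\label{thm:trees}
For $k\in\{1,2\}$, Alg.~\ref{alg:main} computes the Shapley or Banzhaf quantities $\psi_I(G_c)$ for all $c\in C$ and $|I|=k$ in time $O(mTL+nTLD^k+TL3^DD^k)$. The term $mTL$ is absent in Path-Dependent SHAP.
\end{theorem}

Appendix~\ref{app:complexity} gives the operation count and also covers arbitrary linear metrics.

\subsection{Algorithmic Improvements and Complexity}\label{sec:faster}

Theorem~\ref{thm:trees} needs only term-by-term summation. Two optional changes strengthen it. Fix a leaf and let $d=|P_l|$.

\begin{enumerate}
\item \textbf{Faster subset sums} \citep{yates}. For each $i\in P_l$ in turn, add $g(A\setminus\{i\})$ to $g(A)$ for every $A\ni i$. By induction, entry $A$ holds the sum over those $S\subseteq A$ that differ from $A$ only in features already processed. This computes $\zeta g$ in $O(2^dd)$ time.

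\item \textbf{Shared tables.} The score $\sigma_I(S,P_l\setminus S)$ depends on the $k$-set $I\subseteq P_l$ only through $t=|I\setminus S|$. For $0\le t\le k$, put
\[
z_t(S)=u_l(S)\,\omega(|S|-k+t,\;d-|S|-t),\qquad Z_t=\zeta z_t,
\]
reading $\omega$ as $0$ if an argument is negative. For $k=1$ and $k=2$ respectively,
\begin{align*}
s_{l,\{i\}}(A)&=Z_0(A)-(Z_0+Z_1)(A\setminus\{i\}),\\
s_{l,\{i,j\}}(A)&=Z_0(A)-(Z_0+Z_1)(A\setminus\{i\})-(Z_0+Z_1)(A\setminus\{j\})\\
&\qquad+(Z_0+2Z_1+Z_2)(A\setminus\{i,j\}).
\end{align*}
Indeed, a set $S\subseteq A$ contributes $z_0(S)$, $-z_1(S)$, or $z_2(S)$ to both sides, according as it misses zero, one, or two members of $I$. The first identity is in the spirit of the potential of \citet{hart} and the Path-Dependent tables of \citet{yang}.
\end{enumerate}

\begin{proposition}\label{prop:fast}
With these changes, the bound in Theorem~\ref{thm:trees} becomes $O(mTL+nTLD^k+TL2^DD)$.
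\end{proposition}

Table~\ref{tab:complexity} compares the preprocessing costs. The gain matters for Background SHAP, since Path-Dependent SHAP has no $mn$ term to avoid and already takes time polynomial in $D$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Task & \wdf & \wdf-HD & Proposition~\ref{prop:fast}\\\hline
Values ($k=1$) & $O(TL3^DD)$ & $O(TL2^DD^2)$ & $O(TL2^DD)$\\
Interaction values ($k=2$) & $O(TL3^DD^2)$ & $O(TL2^DD^3)$ & $O(TL2^DD)$
\end{tabular}
\caption{Preprocessing time for Background SHAP. Each method spends a further $O(mTL+nTLD^k)$ on the data.}\label{tab:complexity}
\end{table}

\section{Conclusion}

The closed forms behind \wdf{} are correct because they are unchanged by splitting and coincide with the definition on truth tables. Using truth tables at the leaves turns the algorithm into two subset sums and lowers its preprocessing bound. We have not implemented the faster variant, so its practical speed and floating-point accuracy remain to be measured.

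\appendix

\section{Values and Interaction Values on WDNF and WCNF}\label{app:proof}

\subsection{Correctness Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both weights satisfy
\begin{equation}\label{eq:pascal}
\omega(p,q)=\omega(p+1,q)+\omega(p,q+1),
\end{equation}
since dividing by the left side gives $1=\frac{p+1}{p+q+2}+\frac{q+1}{p+q+2}$ for Shapley and $1=\frac12+\frac12$ for Banzhaf.

If a cube of the formula omits a variable $j$, \emph{split} it:
\[
w\,[U,V]\quad\longrightarrow\quad w\,[U\cup\{j\},V]+w\,[U,V\cup\{j\}].
\]
This preserves the function $F$. It also preserves the score:
\begin{enumerate}
\item If $j\in I$, the old cube scores $0$ and the two new cubes have opposite scores.
\item If $j\notin I$, the three scores are all $0$ or are, up to a common sign, the three terms of Formula~\ref{eq:pascal}.
\end{enumerate}
Split until every cube has the form $[S,N\setminus S]$. Such a cube is true only at $S$, so its copies have total weight $F(S)$. The score is now $\sum_S F(S)\,\sigma_I(S,N\setminus S)$, which is the definition of $\psi_I(F)$.

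The clause corresponding to $[U,V]$ equals the WDNF formula $[\emptyset,\emptyset]-[V,U]$. Since $\omega$ is symmetric, its score is $0-\sigma_I(V,U)=(-1)^{|I|+1}\sigma_I(U,V)$. This gives the WCNF case.

Finally, for a cube or clause of $s$ literals, the applicable entries of Table~\ref{tab:scores} take $O(s)$ arithmetic operations. Each literal, or pair of literals, then needs one update.
\end{proof}

Table~\ref{tab:example} illustrates one split. Player~3 falls under the first case, and players~1 and~2 under the second.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|cc}
$I$ & $x_1\land\neg x_2$ & $x_1\land\neg x_2\land x_3$ & $x_1\land\neg x_2\land\neg x_3$\\\hline
$\{1\}$ & $1/2$ & $1/6$ & $1/3$\\
$\{2\}$ & $-1/2$ & $-1/3$ & $-1/6$\\
$\{3\}$ & $0$ & $1/6$ & $-1/6$
\end{tabular}
\caption{Shapley scores before and after splitting on $x_3$. For $h=3$, the last two columns are the coefficients of $F(\{1,3\})$ and $F(\{1\})$ in Formula~\ref{eq:value}.}\label{tab:example}
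\end{table}

\subsection{Comparison with Earlier Proofs}

The shortest earlier proofs known to us have two stages. They establish another description of the value, and then evaluate it on a cube.
\begin{itemize}
\item \textbf{Random orders} \citep{mcnets}. One identifies Formula~\ref{eq:value} with an average over orders, restricts a uniform order to the cube's variables, and counts the favorable orders for each sign of literal. This is short for Shapley values. Banzhaf values need a different probability space, and interactions need a further reduction.
\item \textbf{Multilinear extension} \citep{owen,gmr}. One shows that the Banzhaf and Shapley quantities are the midpoint value and the diagonal integral of a derivative of the extension. One then differentiates a cube's polynomial and evaluates a beta integral. This covers all cases, at the price of the representation theorems and the integral.
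\item \textbf{Deleting null players} \citep{laberge,woodelf}. One proves from Formula~\ref{eq:pascal} that null players can be deleted, and then evaluates the smaller game by cases. Nadel and Wettenstein add a count of satisfying assignments for Banzhaf values and six cases for interactions.
\end{itemize}
The proof above has neither stage. Its one calculation, Formula~\ref{eq:pascal}, is what the third route spends on its preliminary lemma alone.

\section{Complexity Analysis}\label{app:complexity}

As in the analysis of \wdf, arithmetic operations, table accesses, and operations on $D$-bit masks have unit cost. A set $I$ that lies on no path has value zero and is not listed in the output.

\begin{proof}[Proof of Theorem~\ref{thm:trees} and Proposition~\ref{prop:fast}]
Correctness is Formula~\ref{eq:table}, together with Sect.~\ref{sec:faster} for the faster variant. The cost has three parts.
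\begin{enumerate}
\item \textbf{Patterns.} Number the features on each path by first appearance, in $O(D)$ time per node. For each row, pass a mask of failed features down the whole tree. At a node, the child chosen by the row inherits the mask, and the other child inherits it with the tested feature's bit set. A tree has fewer than $2L$ nodes, so finding and counting the patterns costs $O(TL)$ per row.
\item \textbf{Tables.} Tabulate $\omega$ and the sizes of all masks once, so that each score costs $O(1)$. There are at most $3^D$ pairs $S\subseteq A\subseteq P_l$, so $\zeta$ costs $O(3^D)$ term by term. Each leaf applies it $O(D^k)$ times. In the faster variant, each leaf applies it at most $k+2$ times, at cost $O(2^DD)$ each. The Path-Dependent table $u_l$ takes $O(2^DD)$ multiplications.
\item \textbf{Lookups.} In either variant, each consumer needs $O(D^k)$ lookups per leaf, or $O(nTLD^k)$ in total.\qedhere
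\end{enumerate}
\end{proof}

\paragraph{Arbitrary linear metrics.}
\wdf{} also accepts any linear map $v$ from games to vectors indexed by feature sets. Applying $v$ to Formula~\ref{eq:game} handles these too. Nadel and Wettenstein's bound is stated in terms of the average cost $v_c\ge1$ of $v$ over the $3^D$ cubes on $D$ variables, and the number $v_s\ge1$ of feature sets that $v$ returns on them. To obtain that exact bound, leave the cubes unsplit, as they do:
\[
\sum_{S\subseteq A}u_l(S)\,[S,P_l\setminus S]=\sum_{U\subseteq A}f_l(U)\,[U,P_l\setminus A].
\]
At a coalition $R$, both sides equal $u_l(R\cap P_l)$ if $R\cap P_l\subseteq A$, and $0$ otherwise. In the Path-Dependent case we take $f_l=\zeta^{-1}u_l$, found in $O(2^DD)$ time by undoing the additions in Sect.~\ref{sec:faster}. Tabulating $v$ of the right side for all $A$ evaluates each cube on $P_l$ once. The total time is therefore $O(mTL+nTLv_s+TL3^Dv_c)$, again without $mTL$ in the Path-Dependent case.

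\end{document}
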